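# SHORT CERTIFICATES AND A SUBEXPONENTIAL UNIT-COST ALGORITHM FOR EXACT SECOND ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider feasibility problems and monotone linear complementarity problems over a product of $m$ second order cones, with integer data of length $L$ and no regularity assumptions. With exact arithmetic charged at unit cost, we show that they can be decided in $L^{O(\sqrt m)}$ operations, and that both answers have short binary certificates which can be checked in polynomially many operations. Thus they belong to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. The bounds count arithmetic operations, not bit operations.

**KEYWORDS**

Second order cone programming, convex quadratic constraints, linear complementarity problem, exact algorithm, unit-cost arithmetic, PosSLP.

## 1. Introduction

The ellipsoid algorithms of S. J. Chung and K. G. Murty [6] and of M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan [13] decide in polynomial time whether a polyhedron meets one convex quadric. In [6] the exact answer comes from an approximate one, because the point sought is an extreme point of a polyhedron and has short rational coordinates. With many quadrics this fails. Feasible points may all be irrational, and constraints such as $x_{i+1}\ge x_i^2$ produce numbers with exponentially many digits. Ellipsoid and interior point methods [14] have bounds that grow with the number of digits required, so these bounds become exponential, even if arithmetic is exact and costs one unit.

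Here we show that the number of digits is not the obstacle. A *block* is a cone of the form

$$\{(h,x,y)\in\mathbb R\times\mathbb R^{n_k}\times\mathbb R:\ h\ge0,\ y\ge0,\ 2hy\ge\|x\|^2\},\qquad n_k\ge0 .$$

Let $K\subset\mathbb R^n$ be a product of $m$ blocks. It is self-dual. We study the feasibility problem

$$Az=b,\qquad z\in K \tag{1}$$

and the linear complementarity problem (LCP)

$$w=Mz+q,\qquad z\in K,\quad w\in K,\quad z^Tw=0, \tag{2}$$where $M$ is positive semi-definite (PSD) or positive definite (PD), symmetric or not. Any rational system of linear, convex quadratic and second order cone inequalities can be put in the form (1) in polynomial time. When every $n_k=0$, (2) is the ordinary LCP treated in [6].

By an *operation* we mean an exact addition, subtraction, multiplication, division or comparison, or a bit operation. PosSLP is the problem of deciding whether a straight-line program over the integers computes a positive number. A PosSLP oracle simulates our operations on rational data with polynomial overhead [2]. We prove the following.

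* For integer data of length $L$, the solvability of (1), and of (2) with $M$ PSD, can be decided in $L^{O(\sqrt m)}$ operations. Both problems are in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ (Theorem 11).
* If (1) has integer data and a solution in the interior of $K$, it has a solution computed by a straight-line program of polynomial length (Theorem 12).
* Suppose that $M$ is PSD, and that the real data of (2) and some solution have norm at most $1/\epsilon$. Then accuracy $\epsilon$ is reached after a number of operations on the data that is polynomial in $n$ and $\log\log(1/\epsilon)$. Choosing these operations takes a separate computation on short integers, which is exponential in $m$ (Theorems 9 and 10).

We do not obtain a deterministic polynomial bound on the total work.

The earlier exact methods known to us come from real algebraic geometry and are exponential in the dimension or in the number of quadrics [11, 16]. The certificates of M. V. Ramana [17] for semidefinite programs consist of arbitrary real numbers, whereas ours are short strings of bits. G. Pataki and A. Touzov [15] ask whether solutions of exponential size can be represented in polynomial space. Theorem 12 gives such a representation for strictly feasible second order cone systems. The unit-cost model is natural here, since (1) contains the sum of square roots problem, and the comparison of arithmetic circuits reduces to semidefinite feasibility [20]. Newton's method was used for exact decisions in this model in [2, 7, 21]. Strongly polynomial algorithms for linear programming have recently been announced (see [19] and the work of OpenAI cited there); we do not use them.

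Our method guesses the orders of magnitude of $2m$ coordinates of the solution, and tests the guess by following a path. Central paths can turn exponentially often [1]. Ours has only $O(n)$ turning regions before the guess is refuted. Crossing straight pieces of a path in long steps goes back to S. A. Vavasis and Y. Ye [22]. The refutations resemble the rescaling steps of S. Chubanov [5] and of T. Kitahara and T. Tsuchiya [12]. The search for the right guess adapts ideas from fixed point computation, which are credited in Section 3.

The paper is organized as follows. Section 2 gives the test, for PD matrices, and Section 3 gives the search. Section 4 treats PSD matrices and exact decisions. Section 5 lists what is left open.

Norms are Euclidean. The symbol poly denotes a quantity bounded by $n^c$ for an absolute constant $c$, and $O^*(x)$ denotes a vector of norm at most $\mathrm{poly}\cdot x$. Expressions such as $1/p-1$ are read componentwise. We write $\log$ for $\log_2$.

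## 2. LCPs ASSOCIATED WITH PD MATRICES

In this section the data are real, and we are given an integer $R\ge\max(n,4)$ such that

$$z^TMz\ge2^{-R}\|z\|^2\ \text{ for all } z,\qquad \|M\|\le2^R,\qquad\|q\|\le2^R. \tag{3}$$

Let $W=\{(z,Mz+q):z\in\mathbb R^n\}$, and let $W_0$ be the subspace parallel to $W$. Put $Q(z,w)=z^Tw$, so that $Q\ge0$ on $W_0$. A point of $W\cap(K\times K)$ at which $Q\le2^{-R}$ is called an *accurate solution*. Put $\delta=4^{-R}$.

We write a block of $z$ as $(h,x,y)$ and the corresponding block of $w$ as $(\eta,\xi,\lambda)$. Given vectors $p=(h_k,\lambda_k)_{k\le m}>0$, $v=(r_k,s_k)_{k\le m}$ and $a=(a_k)_{k\le m}$ with $a_k\in\mathbb R^{n_k}$, let $Z(p,a,v)$ be the pair $(z,w)$ with blocks

$$z_k=\left(h_k,\ h_ka_k,\ \tfrac12h_k\|a_k\|^2+s_k\right),\qquad w_k=\left(\tfrac12\lambda_k\|a_k\|^2+r_k,\ -\lambda_ka_k,\ \lambda_k\right).$$

For two such pairs, $z_k^Tw'_k=h_kr'_k+s_k\lambda'_k+\frac12h_k\lambda'_k\|a_k-a'_k\|^2$. Hence $Q(Z)=p^Tv$, and

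$$Q(Z-Z')=(p-p')^T(v-v')-\tfrac12\sum_k(h_k\lambda'_k+h'_k\lambda_k)\|a_k-a'_k\|^2. \tag{4}$$

For $t\ge\sqrt\delta$ define

$$F(p,a,t)=Z\left(p,\ a,\ t^2/p-t^2+\delta\right).$$

### SOME PRELIMINARY RESULTS

**THEOREM 1:** For every PD matrix $M$ and every $t\ge\sqrt\delta$, there is a unique pair $p(t)>0$, $a(t)$ with $F(p(t),a(t),t)\in W$. Under (3), the components of $p^*=p(\sqrt\delta)$ lie between $2^{-6R}$ and $2^{4R}$.

**PROOF:** Put $\kappa=t^2-\delta$. Let $e_1$ and $e_3$ have a one in the first and last coordinate, respectively, of every block, and zeros elsewhere. Let $f(z)=-\sum_k\ln(h_ky_k-\frac12\|x_k\|^2)$ be the usual convex barrier of $K$. The map

$$\bar z\mapsto M(\bar z-\kappa e_3)+q+\kappa e_1+t^2\nabla f(\bar z)$$

is maximal monotone [18] and strongly monotone, so it has a zero in the interior of $K$. Write a block of this zero as $(h,ha,\frac12h\|a\|^2+t^2/\lambda)$ with $h,\lambda>0$. The corresponding block of $-t^2\nabla f(\bar z)$ is $(\frac12\lambda\|a\|^2+t^2/h,-\lambda a,\lambda)$. So the point $(\bar z-\kappa e_3,\,-t^2\nabla f(\bar z)-\kappa e_1)$ of $W$ has the required form. Two distinct such points would make (4) negative, which is impossible on $W_0$.

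At $t=\sqrt\delta$ we have $v=\delta/p^*>0$ and $z^Tw=2m\delta\le1$. Therefore $2^{-R}\|z\|^2\le1+2^R\|z\|$, which gives $\|z\|\le2^{2R+1}$ and $\|w\|\le2^{4R}$. Hence all $p_i^*$ and $v_i$ are at most $2^{4R}$, and $p_i^*=\delta/v_i\ge2^{-6R}$. Q.E.D.

**THEOREM 2:** Let $t>t'\ge\sqrt\delta$, and let $(p,a)$ and $(p',a')$ be the corresponding points of the path. Then

$$\sum_i\left(p_i+\frac{p'_i}{p_i}\right)+\frac1{2t^2}\sum_k(h_k\lambda'_k+h'_k\lambda_k)\|a_k-a'_k\|^2\ \le\ 2m+\sum_ip'_i. \tag{5}$$

**PROOF:** Here $v-v'=(t^2-t'^2)(1/p-1)+t'^2(1/p-1/p')$. The second term has a nonpositive inner product with $p-p'$. Substitute this in (4), use $Q\ge0$ on $W_0$, and divide by $t^2-t'^2\le t^2$. Q.E.D.

We measure distances in coordinates adapted to the path. For $b=(b_k)$, let $T_b$ be the linear map that acts on each block by

$$(h,x,y)\mapsto(h,\ x+hb,\ y+b^Tx+\tfrac12h\|b\|^2),$$

$$(\eta,\xi,\lambda)\mapsto(\eta-b^T\xi+\tfrac12\lambda\|b\|^2,\ \xi-\lambda b,\ \lambda).$$

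It preserves $Q$ and $K\times K$, and $T_bZ(p,a,v)=Z(p,a+b,v)$.

Give the coordinates $h,\lambda$ degree 0, the coordinates $x,\xi$ degree 1, and the coordinates $y,\eta$ degree 2. Let $Y_d$ denote the part of degree $d$ of a vector $Y\in\mathbb R^{2n}$. Let $D_t$ multiply the coordinates of degree $d$ by $t^d$. This map preserves $K\times K$ and multiplies $Q$ by $t^2$. Put $N_{b,t}=D_t^{-1}T_{-b}$. Then

$$N_{b,t}F(p,b+t\alpha,t)=Z\left(p,\ \alpha,\ 1/p-1+\delta/t^2\right),\qquad N_{a,t}=T_{(b-a)/t}N_{b,t}. \tag{6}$$

Define the *residual*

$$\rho(p,a,t)=\operatorname{dist}\left(N_{a,t}F(p,a,t),\ N_{a,t}W\right).$$

Its square is computed by least squares in $O(n^3)$ operations.

If $Q\ge0$ on a subspace $V$, then for every vector $Y$,

$$-Q(Y)\le2\|Y\|\operatorname{dist}(Y,V). \tag{7}$$

Indeed, write $Y=Y'+Y''$ with $Y'\in V$ and $Y''\perp V$. Then $Q(Y)\ge Q(Y')-\|Y'\|\|Y''\|-\frac12\|Y''\|^2$.

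Call $p$ *balanced* if $1/(32m)\le p_i\le32m$ for all $i$.

**THEOREM 3:** There is a number $C=\mathrm{poly}$, depending only on $n$, with the following property. Suppose that $p$ is balanced and $\rho(p,a,t)\le1/C$. Apply Newton's method, with $t$ fixed, to the $n$ equations stating that $F(p,a,t)\in W$. Then its $j$th iterate satisfies

$$\|p^j-p(t)\|+\|a^j-a(t)\|/t\le2^{-2^j}.$$

**PROOF:** Let $\Psi(\tilde p,\alpha)=N_{a,t}F(\tilde p,a+t\alpha,t)$. Let $G(\tilde p,\alpha)$ be the difference between $\Psi(\tilde p,\alpha)$ and its orthogonal projection on $N_{a,t}W$. The map $G$ takes $\mathbb R^n$ into the $n$-dimensional orthogonal complement of $V=N_{a,t}W_0$. Newton's method is affinely invariant, so we may apply it to $G$.

Consider the convex region where $1/(64m)\le\tilde p_i\le64m$ and $\|\alpha\|\le1$. By (6), the first and second derivatives of $\Psi$ have norm at most poly there. For a direction $u=(dp,d\alpha)$, a limit of (4) gives

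$$Q(\Psi'u)=-\sum_i(dp_i/\tilde p_i)^2-\sum_k\tilde h_k\tilde\lambda_k\|d\alpha_k\|^2\le-\|u\|^2/\mathrm{poly}.$$

Since $\|G'u\|=\operatorname{dist}(\Psi'u,V)$, inequality (7) shows that $\|(G')^{-1}\|\le\mathrm{poly}$ in the region. So a Newton step has length at most $\mathrm{poly}\cdot\|G\|$, and the next value of $\|G\|$ is at most $\mathrm{poly}\cdot\|G\|^2$. If $C$ is a large enough power of $n$, the iterates stay in the region and converge at the stated rate. By Theorem 1 their limit is the point of the path. Q.E.D.

The next result says that a subspace moved by $D_t^{-1}$ nearly splits according to degree, except near a few values of $t$.

**THEOREM 4:** Let $V\subset\mathbb R^{2n}$ be a subspace of dimension $n$, and let $V_t=D_t^{-1}V$. There is a set $S$ of at most $2n$ positive numbers with the following property. If $0<\varepsilon\le1$ and $\min(t/s,s/t)\le\varepsilon$ for all $s\in S$, then

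$$\operatorname{dist}(Y_d,V_t)\le4n^{3/2}\varepsilon\|Y\|\qquad\text{for all }Y\in V_t\text{ and }d=0,1,2.$$

**PROOF:** Put $u=\ln t$. Let the columns of $B$ be a basis of $V$, let $H$ be the diagonal matrix of the degrees, and let $P$ be the orthogonal projector on $V_t$. Put $\phi(u)=\ln\det(B^Te^{-2uH}B)$. Then $\phi'=-2\operatorname{tr}(HP)$ and $P'=-(I-P)HP-PH(I-P)$. Therefore

$$\phi''=4\operatorname{tr}(H^2P)-4\operatorname{tr}(HPHP)=2\sum_{i,j}(H_{ii}-H_{jj})^2P_{ij}^2.$$

By the Cauchy–Binet formula, $e^{\phi(u)}=\sum_{j=0}^{2n}c_je^{-2uj}$ with all $c_j\ge0$. So $\phi''$ is four times the variance of $j$ under probabilities proportional to the terms of this sum.

The upper envelope of the lines $\ln c_j-2uj$, taken over $c_j>0$, has at most $2n$ breakpoints. Let $S$ consist of the corresponding values of $t$. Under the hypothesis, one term is largest throughout $[u-\ln(1/\varepsilon),\,u+\ln(1/\varepsilon)]$. At $u$, every other term is then at most $\varepsilon^2$ times this one. So the variance is at most $(2n)^3\varepsilon^2$, and

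$$\sum_{H_{ii}\ne H_{jj}}P_{ij}^2\le16n^3\varepsilon^2.$$

Let $E_d$ be the projector on the coordinates of degree $d$. For $Y\in V_t$ we have $Y_d-PY_d=(E_dP-PE_d)Y$. The nonzero entries of $E_dP-PE_d$ are of the form $\pm P_{ij}$ with $H_{ii}\ne H_{jj}$, and the bound follows. Q.E.D.

### THE ALGORITHM

The *spread* of a vector is its largest entry minus its smallest. A *guess* is an integer vector $\ell=(\ell_0,\dots,\ell_{2m})$ of spread at most $5R$. It estimates each $p_i^*$ by $4^{\ell_i-\ell_0}$. By Theorem 1, the vector $\omega^*$ defined by

$$\omega_0^*=0,\qquad\omega_i^*=\lfloor\log_4p_i^*\rfloor\quad(i=1,\dots,2m)$$

is a guess. The algorithm below, called TEST$(\ell)$, either finds an accurate solution or names one of the indices $0,\dots,2m$.

Subtract $\ell_0$ from all entries of $\ell$. In each block, if $4^i$ and $4^j$ are the estimates of $h$ and $\lambda$, multiply $h,x,y$ by $4^{-i},2^{j-i},4^j$ respectively, and divide $\eta,\xi,\lambda$ by the same three numbers.

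This change of variables preserves $Q$ and $K\times K$. It takes each point $Z(p,a,v)$ to another such point, with $p_i$ divided and $v_i$ multiplied by $4^{\ell_i}$. The new data satisfy (3) with $O(R)$ in place of $R$. We keep $\delta$ unchanged, and from now on $W$ and the path refer to the new data. Since the products $p_iv_i$ are preserved, the new path ends at

$$p_i(\sqrt\delta)=\pi_i:=4^{-\ell_i}p_i^*.$$

Fix a sufficiently small $\gamma=1/\mathrm{poly}$, and then a sufficiently large integer constant $c$. Put $t_0=2^{cR}$ and $\zeta=\sqrt\delta/t_0$. All powers of 2 are obtained by repeated squaring. Begin with $p=(1,\dots,1)$, $a=0$ and $t=t_0$.

**GENERAL STEP**

At the start of the step, $p$ is balanced and $\rho(p,a,t)\le1/C$. Perform $O(\log R)$ Newton iterations, so that

$$\|p-p(t)\|+\|a-a(t)\|/t\le\zeta. \tag{8}$$

Then apply the first of the following cases that holds.

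**CASE 1:** Some $p_i<1/(32m)$. Name the index $i$ and terminate.

**CASE 2:** Some $p_i>32m$. Name the index 0 and terminate.

**CASE 3:** $t=\sqrt\delta$. Go to the final step.

**CASE 4:** Otherwise, consider the value $t'=\max(\sqrt\delta,(1-\gamma)t)$, together with those values $t'=t/2^{2^j}$, $j\ge0$, that are at least $\sqrt\delta$. Replace $t$ by the smallest of them for which $\rho(p,a,t')\le1/C$, and repeat the general step.

**FINAL STEP**

Project $N_{a,t}F(p,a,t)$ orthogonally on $N_{a,t}W$ and apply $N_{a,t}^{-1}$. Output the result in the original variables.

### PROOF OF THE ALGORITHM

**THEOREM 5:** Under (3), TEST$(\ell)$ takes at most $\mathrm{poly}\cdot(\log R)^2$ operations. It either outputs an accurate solution, or names an index at which $\omega^*-\ell$ does not attain its maximum. In particular, TEST$(\omega^*)$ outputs an accurate solution.

**PROOF:** Since $R\ge n$, the choice of $c$ makes $\zeta$ smaller than all the inverse polynomials that occur below.

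*The first step.* The principal submatrix of $M$ on the last coordinates of the blocks is PD, and its inverse has norm $2^{O(R)}$. Set all $h_k=1$ and $x_k=0$, and choose the $y_k$ so that all $\lambda_k=1$. This gives a point of $W$ of norm $2^{O(R)}$, which agrees with the starting point in degree 0. So the initial residual is at most $2^{O(R)}/t_0\le1/C$.

*Case 4 is well defined.* By (6) and (8), $\rho(p,a,t)\le\mathrm{poly}\cdot\zeta$. For the first value of $t'$, the map $N_{a,t'}$ is $N_{a,t}$ followed by a diagonal map within $O(\gamma)$ of the identity. By (6), $N_{a,t'}F(p,a,t')$ differs from $N_{a,t}F(p,a,t)$ by $O^*(\gamma)$. Hence $\rho(p,a,t')\le\mathrm{poly}\cdot(\zeta+\gamma)\le1/C$. This also shows that the algorithm terminates.

*Named indices.* Put $\Pi=\max(1,\pi_1,\dots,\pi_{2m})$. We have

$$\sum_i\left(p_i(t)+\frac{\pi_i}{p_i(t)}\right)\le4m\Pi .$$

This follows from (5) if $t>\sqrt\delta$, and is immediate if $t=\sqrt\delta$. In Case 1, $p_i(t)\le1/(16m)$, so $\pi_i\le\Pi/4$. In Case 2, $p_i(t)\ge16m$, so $1\le\Pi/4$. The entries of $\omega^*-\ell$ are 0 and the numbers $\lfloor\log_4\pi_i\rfloor$, and their maximum is $\lfloor\log_4\Pi\rfloor$. So the named index is not a maximizer.

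*The final step.* Here $N_{a,t}F(p,a,t)$ has blocks $(h,0,1/\lambda)$ and $(1/h,0,\lambda)$, with $p$ balanced. It has $Q=2m$, and it lies inside $K\times K$ at distance at least $1/\mathrm{poly}$ from the boundary. The projection moves it by $O^*(\zeta)$. So the output lies in $W\cap(K\times K)$ and has $Q\le3m\delta\le2^{-R}$.

*Long steps.* Let $t_*$ be the last value of $t$ at which Case 3 or Case 4 occurs. If there is none, there is only one step. Put

$$b=a(t_*),\qquad Z_*=F(p(t_*),b,t_*)\in W.$$

Apply Theorem 4 to $V=T_{-b}W_0$, so that $V_t=N_{b,t}W_0$, and add $t_*$ to the set $S$.

Consider a step with $t>t_*$, and let $(p,a)$ be its point satisfying (8). Put

$$\varepsilon=\max_{s\in S}\min(t/s,s/t).$$

Then $\varepsilon\ge t_*/t\ge\sqrt\delta/t\ge\zeta$. All components of $p(t)$ and $p(t_*)$ lie in $[1/(64m),64m]$, so (5) gives $\alpha:=(a-b)/t=O^*(1)$. By (6), the vector $Y=N_{b,t}(F(p,a,t)-Z_*)$ has parts

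$$Y_0=p-p(t_*),\qquad Y_1=(h_k\alpha_k,-\lambda_k\alpha_k)_k,\qquad Y_2=1/p-1+O^*(\|\alpha\|^2+\varepsilon^2).$$

Here we list only the coordinates of the relevant degree. By (8), $Y$ is within $\mathrm{poly}\cdot\zeta$ of $V_t$. So by Theorem 4 each $Y_d$ is within $\mathrm{poly}\cdot\varepsilon$ of $V_t$. Since $-Q(Y_1)=\sum_kh_k\lambda_k\|\alpha_k\|^2$, inequality (7) now gives

$$\alpha=O^*(\varepsilon).$$

Let $1\le\sigma\le1/\varepsilon$ and $t'=t/\sigma$, so that $t'\ge t_*$. Using (6) at $t'$, we obtain

$$N_{b,t'}(F(p,a,t')-Z_*)=Y_0+Y_2+O^*(\sigma\varepsilon).$$

We have $V_{t'}=D_\sigma V_t$ and $\|D_\sigma\|=\sigma^2$, while $D_\sigma Y_0=Y_0$ and $D_\sigma Y_2=\sigma^2Y_2$. So both $Y_0$ and $Y_2$ are within $\mathrm{poly}\cdot\sigma^2\varepsilon$ of $V_{t'}$. Finally $N_{a,t'}=T_{-\sigma\alpha}N_{b,t'}$, and $\|T_{-\sigma\alpha}\|\le\mathrm{poly}$. It follows that

$$\rho(p,a,t/\sigma)\le\mathrm{poly}\cdot\sigma^2\varepsilon. \tag{9}$$

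*The number of steps.* Let $\Delta=\log(1/\varepsilon)$. This is the distance from $\log t$ to a fixed set of at most $2n+1$ numbers. If $\Delta$ exceeds a suitable constant times $\log n$, then by (9) every $\sigma\le\varepsilon^{-1/4}$ passes the test of Case 4. So the step lowers $\log t$ by at least $\Delta/8$.

The values of $\log t$ with $2^i\le\Delta<2^{i+1}$ lie in $O(n)$ intervals of length $2^i$. Each of these intervals is therefore visited by $O(1)$ such steps. As $\Delta=O(R)$, there are $O(n\log R)$ such steps in all.

The other steps with $t>t_*$ have $\log t$ in $O(n)$ intervals of length $O(\log n)$. Each lowers $\log t$ by at least $\gamma$, unless it reaches $t=\sqrt\delta$. So there are at most poly of them. At most two steps have $t\le t_*$. Every step takes $O(n^3\log R)$ operations. Q.E.D.

## 3. THE SEARCH FOR A SUCCESSFUL GUESS

Theorem 5 leaves a purely combinatorial problem. Fix an integer $D\ge2$. A *candidate* is an integer vector with $N$ entries and spread at most $D$. A *strategy of size $N$* submits integer vectors $\ell$ to a responder, who each time either says "stop" or names an index. A candidate $\omega$ *agrees* with the answer $j$ at $\ell$ if $j$ is not a maximizer of $\omega-\ell$. Whatever the responder does, the strategy must either be stopped, or end with a list of answers such that no candidate agrees with all of them.

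We may assume that every query is itself a candidate. For if $\ell$ has spread greater than $D$, all candidates agree with naming a largest entry of $\ell$, and the strategy can supply that answer itself. The *cost* of a strategy is its number of bit operations. Put $\Lambda=N\log(2D+1)$.

The use of central queries below follows X. Chen, Y. Li and M. Yannakakis [4], and their existence is a form of the tropical centerpoint theorem [10]. Decomposition theorems for Tarski fixed points appear in [8]. A. Feodorov and S. Haslebacher [9] combine the two ideas to obtain a square root in the exponent for $\ell_\infty$-contractions. Our responder reveals only one index, so we prove the versions that we need.

**THEOREM 6:** Suppose that there are strategies of sizes $N_1,N_2\ge2$ with at most $q_1,q_2$ queries and costs at most $c_1,c_2$. Then there is one of size $N=N_1+N_2-1$ with at most $q_1q_2$ queries and cost at most

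$$c_1+q_1(N_1+1)\left(c_2+q_2^2\Lambda^{O(1)}\right).$$

**PROOF:** Split the indices into a set $J$ of size $N_1$ and a set $I$ of size $N_2-1$. Run the first strategy on $J$. Let $\ell_J$ be one of its queries, shifted so that its smallest entry is zero. To answer it, run the second strategy on $I\cup\{*\}$, where $*$ is a new index.

Pass each query $(\ell_I,\ell_*)$ of the second strategy to the responder as $(\ell_I,\ell_J+\ell_*)$. If the responder says stop, we are done. Return an answer in $I$ unchanged, and call it an $I$-answer. Return an answer $j\in J$ as $*$, and give it the *color* $j$.

Suppose that the second strategy ends without being stopped. We claim that for some $j\in J$, no candidate agrees with both the $I$-answers and the answers of color $j$. Otherwise choose such a candidate $\omega^j$ for every $j$, shifted so that $\omega_*^j=0$. Their componentwise maximum $\bar\omega$ is a candidate. It agrees with an $I$-answer naming $i$, because some $\omega^j\le\bar\omega$ equals it at $i$ and agrees with that answer. It agrees with an answer of color $j$, because $\omega^j\le\bar\omega$ equals it at $*$. This contradicts the defining property of the second strategy.

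Return such a color $j$ to the first strategy. To justify this, let $\omega$ be a candidate that agrees with all of the responder's answers. The vector

$$\left(\omega_I,\ \max_{i\in J}(\omega_i-\ell_i)\right)$$

is a candidate on $I\cup\{*\}$, and it agrees with the $I$-answers. So it disagrees with some answer of color $j$. At the corresponding query to the responder, the maximum is attained in $J$, but not at $j$. Hence $\omega_J$ agrees with the answer $j$ at $\ell_J$. When the first strategy ends, there can therefore be no such $\omega$.

It remains to find the color. To decide whether some candidate agrees with a given list of answers, run the second strategy against the following simulated responder. If the query $\ell$ itself agrees with the list, say stop. Otherwise take a listed answer $i$ at $\ell'$ such that $i$ maximizes $\ell-\ell'$, and name $i$. If $i$ maximized $\omega-\ell$, it would also maximize $\omega-\ell'$. So every candidate that agrees with the list agrees with the simulated answers. Thus the run is stopped exactly when such a candidate exists. At most $N_1$ of these runs are needed, and the bounds follow. Q.E.D.

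For $N=2$, binary search on the difference of the two entries is a strategy with $O(\log D)$ queries. Repeated use of Theorem 6 gives a strategy of any size $N\ge2$ with $\Lambda^{O(N)}$ queries and cost. We call it the *nested strategy*.

**THEOREM 7:** For $N\ge2$ there is a strategy with $O(N^2\log D)$ queries and cost $\Lambda^{O(N)}$.

**PROOF:** Let $\Omega$ be the set of candidates with first entry zero that agree with the answers so far. Initially $|\Omega|\le(2D+1)^N$. Call $\ell$ *central* if each index maximizes $\omega-\ell$ for at least $|\Omega|/N$ members $\omega$ of $\Omega$. Any answer to a central query removes at least this many members. So $O(N^2\log D)$ central queries make $\Omega$ empty.

While $\Omega$ is nonempty, a central candidate exists. The function

$$\sum_{\omega\in\Omega}\max_i(\omega_i-\ell_i)+\frac{|\Omega|}N\sum_i\ell_i$$

is unchanged when a constant is added to $\ell$, and it tends to infinity with the spread of $\ell$. So it has a minimizer among integer vectors. Lowering $\ell_j$ by one lowers the second term by $|\Omega|/N$. It raises the first term by the number of $\omega$ for which $j$ was a maximizer. Hence the minimizer is central. Its spread is at most $D$, since every index is a maximizer for some candidate.

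To find a central candidate, run the nested strategy against a simulated responder. This responder says stop if $\ell$ is central, and otherwise names an index $j$ that is a maximizer for fewer than $|\Omega|/N$ members. A central candidate $\bar\ell$ agrees with each such answer. For if $j$ maximized $\bar\ell-\ell$, it would maximize $\omega-\ell$ whenever it maximized $\omega-\bar\ell$. So the run is stopped, at a central candidate.

For the simulation we must count the integer points of a bounded set defined by a Boolean combination of $\Lambda^{O(1)}$ inequalities $\omega_i-\omega_j\le g$, with $g$ an integer. The hyperplanes $\omega_i-\omega_j=g+\frac12$ form $\Lambda^{O(N)}$ cells. Those containing integer points are listed by inserting the hyperplanes one at a time and testing feasibility by shortest paths. Each cell is given by at most $N^2$ difference constraints.

To count the points of a bounded cell, sum over one variable at a time. For each variable, distinguish at most $N^2$ cases, according to its largest lower bound and its smallest upper bound, with ties broken by index. The conditions defining a case, and the condition that its range is nonempty, are difference constraints on the remaining variables. By the formulas for sums of powers, the summand remains a polynomial of degree at most $N$. So each count costs $\Lambda^{O(N)}$, and so does the whole strategy. Q.E.D.

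**THEOREM 8:** For $N\ge2$ there is a strategy with $\Lambda^{O(\sqrt N)}$ queries and cost.

**PROOF:** For sizes up to $\lceil\sqrt N\rceil+1$, Theorem 7 gives $q_1=\Lambda^{O(1)}$ and $c_1=\Lambda^{O(\sqrt N)}$. Apply Theorem 6 at most $\lceil\sqrt N\rceil$ times, each time with one of these as the first strategy. After $d$ applications there are $\Lambda^{O(d)}$ queries, and the cost is $\Lambda^{O(d+\sqrt N)}$. Q.E.D.

**THEOREM 9:** Under (3), an accurate solution can be computed in each of the following ways.

(i) With $\mathrm{poly}\cdot(\log R)^2$ operations, given a suitable string of $O(m\log R)$ bits.

(ii) With $\mathrm{poly}\cdot(m\log R)^{O(\sqrt m)}$ operations in all.

(iii) With $\mathrm{poly}\cdot(\log R)^3$ operations on the data, and $(m\log R)^{O(m)}$ further bit operations that use only $m$, $R$ and the named indices.

**PROOF:** For (i), the string is $\omega^*$. For (ii) and (iii), run the strategy of Theorem 8 or Theorem 7, respectively, with $N=2m+1$ and $D=5R$. Use TEST as the responder, saying stop when it outputs an accurate solution. By Theorem 5 the candidate $\omega^*$ agrees with every answer. So the strategy is stopped. Q.E.D.

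## 4. LCPs ASSOCIATED WITH PSD MATRICES, AND EXACT FEASIBILITY

In this section $M$ is PSD. Let $0<\beta\le1$, and choose an integer $R\ge\max(n,4)$ such that $2^R$ is at least $1/\beta$, $\|M\|+1$ and $\|q\|$. Then $M+\beta I$ and $q$ satisfy (3), and Theorem 9 applies to them.

**THEOREM 10:** Suppose that (2) has a solution $(z^0,w^0)$ with $\|z^0\|\le\Gamma$, where $\Gamma\ge1$. Then every accurate solution $(z,w)$ for the data $M+\beta I$, $q$ satisfies

$$\|z\|\le2\Gamma,\qquad\|w-Mz-q\|\le2\beta\Gamma,\qquad z^Tw\le\beta,\qquad(z-z^0)^TM(z-z^0)\le2\beta\Gamma^2.$$

**PROOF:** Since $K$ is self-dual and $(z^0)^Tw^0=0$,

$$(z-z^0)^TM(z-z^0)+\beta z^T(z-z^0)=(z-z^0)^T(w-w^0)\le z^Tw\le\beta.$$

So $\|z\|^2-\Gamma\|z\|\le1$, which gives the first bound. The second holds because $w-Mz-q=\beta z$. The last follows from $z^T(z-z^0)\ge-\Gamma^2/4$. Q.E.D.

In particular, suppose that $\|M\|$, $\|q\|$ and $\Gamma$ are at most $1/\epsilon$, where $\epsilon\le1/4$. Taking $\beta=\epsilon^2/2$ gives $z,w\in K$ with $\|w-Mz-q\|\le\epsilon$ and $z^Tw\le\epsilon$. In this case $\log R=O(\log n+\log\log(1/\epsilon))$ in Theorem 9.

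For exact decisions we use the following consequence of the radius bounds of S. Basu and M.-F. Roy [3]. There is a polynomial $P$ with this property. Let a set be defined by a conjunction of polynomial equations and weak inequalities of degree at most two, with integer coefficients and total length $L$. If the set is nonempty, it has a point of norm at most $2^{2^{P(L)}}$. If the set is bounded, all its points satisfy this bound.

**THEOREM 11:** For integer data of length $L$, the solvability of (1), and the solvability of (2) with $M$ PSD, can be decided in $L^{O(\sqrt m)}$ operations. Both problems belong to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.

**PROOF:** Define an error function by

$$E=\|w-Mz-q\|^2+z^Tw\ \text{ for (2)},\qquad E=\|Az-b\|^2\ \text{ for (1)}.$$

By the radius bound there is a number $\Gamma=2^{2^{P_1(L)}}$, with $P_1$ a fixed polynomial, such that a solvable instance has a solution with $\|z^0\|\le\Gamma$.

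Suppose that the instance is not solvable. Consider the set where $z,w\in K$, $\|z\|\le2\Gamma$ and $E\le1$, omitting $w$ in the case of (1). This set is compact, and $E$ is positive on it. Add variables $e,u$ with $e=E$ and $eu=1$, and define $\Gamma$ by a chain of $P_1(L)$ squarings. The resulting set is bounded and has a quadratic description of polynomial length. So the radius bound applies to $u$. We obtain a number $E_0=2^{-2^{P_2(L)}}$, with $P_2$ a fixed polynomial, such that for every unsolvable instance

$$z,w\in K\ \text{ and }\ \|z\|\le2\Gamma\quad\text{imply}\quad E\ge E_0. \tag{10}$$

For (1), put $M=A^TA$ and $q=-A^Tb$. A feasible $z^0$ then solves (2) with $w^0=0$, and $(z-z^0)^TM(z-z^0)=\|Az-b\|^2$.

For either problem, take $\beta=E_0/(8\Gamma^2)$ and compute an accurate solution for $M+\beta I$, $q$. Declare the instance solvable exactly when $\|z\|\le2\Gamma$ and $E<E_0$. If the instance is solvable, Theorem 10 gives $\|z\|\le2\Gamma$ and $E\le5\beta\Gamma^2<E_0$. If it is not, (10) shows that the test fails. So *every* accurate solution gives the correct decision.

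The numbers $\Gamma$, $E_0$ and $\beta$ are computed by repeated squaring, and $\log R$ is polynomial in $L$. Theorem 9(ii) gives the first assertion.

For the second assertion, the certificate is a guess $\ell$. The verifier runs TEST$(\ell)$ and rejects the certificate if an index is named. Otherwise it obtains the correct decision, whether this is yes or no. By Theorem 5 this takes polynomially many operations, and the certificate $\omega^*$ is not rejected. Keeping each number as a quotient of two integer straight-line programs turns every comparison into calls to PosSLP. Q.E.D.

A bound on a linear objective function takes one more block. So the same result holds for deciding whether a second order cone program has a feasible point with objective value at most a given rational number.

**THEOREM 12:** Suppose that (1) has integer data of length $L$ and a solution in the interior of $K$. Then it has a rational solution whose coordinates are computed from the constant 1 by $L^{O(1)}$ additions, subtractions, multiplications and divisions.

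**PROOF:** Let $e$ have blocks $(1,0,1)$. The ball of radius $1/2$ about $e$ lies in $K$. By hypothesis, the system

$$A(z+\theta e)=b,\qquad z\in K,\qquad\theta\ge0,\qquad\theta u=1$$

is solvable. So it has a solution of norm at most $\Gamma=2^{2^{P_3(L)}}$, with $P_3$ a fixed polynomial. Put $\tau=1/\Gamma\le\theta$ and $b'=b-\tau Ae$. The point $z+(\theta-\tau)e$ solves (1) with right-hand side $b'$, and its norm is at most $2n\Gamma$.

Apply Theorems 9(i) and 10 to $M=A^TA$ and $q=-A^Tb'$, with $\beta=2^{-2^{P_4(L)}}$ for a large enough polynomial $P_4$. In polynomially many operations we obtain $\hat z\in K$ with $\|A\hat z-b'\|^2\le8\beta n^2\Gamma^2$.

The pseudoinverse $A^+$ is a rational matrix of polynomial length. So $d=A^+(b'-A\hat z)$ has norm at most $\tau/2$ when $P_4$ is large enough. Then $\hat z+\tau e+d$ lies in $K$. It solves $Az=b$, because $b'-A\hat z$ is in the range of $A$. Deleting the comparisons from this computation leaves the required straight-line program. Q.E.D.

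## 5. OTHER CONES AND OPEN QUESTIONS

The only part of our algorithm that is not polynomially bounded is the search of Section 3, in which the data of the problem do not appear. A strategy of cost polynomial in $N$ and $\log D$ would put (1), and (2) with $M$ PSD, in $\mathrm P^{\mathrm{PosSLP}}$. Theorem 7 shows that polynomially many queries suffice, but we do not know how to choose them in polynomial time.

Our proof does not extend to semidefinite blocks of order three or more. It uses the fact that the two coordinates $h,\lambda$ of a block are left fixed by all the maps $T_b$. Their sizes can therefore be guessed before anything is known about the direction $a$. In a larger semidefinite block, the corresponding middle pivots depend on the directions that are still to be found. Whether general semidefinite feasibility has short certificates of the kind given here is left open.
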